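# Dimension-Free Minimax Optimality of Two-Measurement Simultaneous Perturbation Gradient Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the dimension dependence in the guarantees for generalized simultaneous perturbation stochastic approximation (GSPSA) can be improved. Consider a non-convex objective with range $D$, gradient bounded by $B$ in $\ell_1$ norm and $(k+1)$-th derivative bounded by $M$, measured under Gaussian noise of variance $\sigma^2$. We show that in every dimension $d\ge B^2/\epsilon^2$, the minimax number of measurements needed to reach gradient norm $\epsilon$ is $\sigma^2DB^4M^{3/k}\epsilon^{-7-3/k}$, up to powers of $\log(B/\epsilon)$. This number does not grow with $d$. For every $k$, it is attained by ordinary two-measurement SPSA from a random initial point, so that higher-order estimators cannot improve the exponent. We also show that the worst-case bias of the order-$k$ estimator with perturbation size $\delta$ is of order $\min\{d^{k/2}\delta^k,\delta^{k/(k+1)}\}$ when $B=M=1$. The lower bound on measurements applies to all adaptive randomized algorithms.

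## I. Introduction

We consider the stochastic optimization of a smooth function $F:\mathbb R^d\to\mathbb R$ that can only be accessed through noisy measurements $f(\theta,\xi)$ with mean $F(\theta)$. As $F$ need not be convex, we seek a point $\hat\theta$ with
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2. \tag{1}$$

The scheme of Kiefer and Wolfowitz [2] spends $2d$ measurements on each gradient estimate. Spall's SPSA [3] perturbs all coordinates by random signs and spends two. Pachal, Bhatnagar and Prashanth [1] generalize SPSA to estimators that take $k+1$ measurements and have bias $O(\delta^k)$. Their non-asymptotic result [1, Theorem 4] gives
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le K(d)\,m^{-k/(2k+2)} \tag{2}$$
after $m$ iterations, with a constant that depends on the dimension.

Other guarantees that exploit higher smoothness also grow with $d$. The kernel estimators of [4] reach (1) with $O(d^2\epsilon^{-4-2/k})$ measurements [5], and polynomial growth is unavoidable even for strongly convex objectives [6].

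Weaker dependence on $d$ is known under additional structure. The convex results of [7], [8] use sparse or compressible gradients together with an $\ell_1$ bound on the Hessian. The closest non-convex result is [9], where unmodified zeroth-order gradient descent has polylogarithmic dependence on $d$. It assumes exactly sparse gradients, smoothness in the $\ell_\infty$ norm, and the same noise sample in both measurements. For noiseless measurements, [10] treats approximately sparse gradients and [11], [12] treat Hessians of small trace.

Our starting point is an assumption that is already made in [1, Theorem 4], namely $\|\nabla F\|_1\le B$. It is used there to bound a cross term in the descent inequality. It also says that $F$ is Lipschitz in the $\ell_\infty$ norm, in which a vector of signs has length one in any dimension. Combined with Euclidean smoothness, this turns out to be enough to remove $d$ from the rate. We show that the best dimension-free counterpart of (2) is
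$$m^{-2k/(7k+3)},$$
up to logarithms in $m$, and that two measurements per iteration attain it.

Section II describes the estimators and gives their worst-case bias. Section III states the main results. Section IV constructs the objective used in the lower bound. Section V contains the proofs, and Section VI concludes.

Several ingredients of the proofs have precedents. Moreau envelopes serve as Lyapunov functions in [13] and, with $\ell_p$ norms, in [14]. Austin [15] showed that $\ell_\infty$-Lipschitz functions on a cube are close to functions of few coordinates, which motivates our random initialization. Chains of hidden subproblems are used for stationarity lower bounds in [16], in a hierarchical form in [17], and in fixed dimension in [18]. A periodic planar construction that hides both maxima and minima appears in [19]. These lower bounds concern exact oracles. Ours needs a bounded objective whose gradient norm nowhere exceeds $\epsilon$ by more than logarithmic factors, and each of whose stages is statistically expensive.

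## II. Generalized SPSA Estimators

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm of a multilinear form, and we set
$$\alpha=\frac{k}{k+1},\qquad k\ge1.$$
The positive constants $c,C$ may change from line to line. They depend only on $k$ and on the estimator used, and never on $d$.

### A. The estimators and the algorithm

Fix finitely many integers $t_l$ and weights $\gamma_l$ with $\sum_l\gamma_l=0$ and $\sum_l\gamma_lt_l=1$. For $\Delta$ uniform on $\{\pm1\}^d$, the gradient estimate at $\theta$ is
$$\hat g=\frac{Y}{\delta}\Delta,\qquad Y=\sum_l\gamma_l f(\theta+t_l\delta\Delta,\xi_l). \tag{3}$$
The estimator has *order $k$* if $\sum_l\gamma_lt_l^j=0$ for $2\le j\le k$. One-sided and two-sided SPSA have the form (3), as do all the unbalanced and balanced GSPSA estimators of [1].

**Algorithm 1 (GSPSA).** The inputs are $\theta(1)$, $a$, $\delta$ and $m$.

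1. For $n=1,\dots,m$, draw a fresh $\Delta(n)$, form $\hat g(n)$ by (3) at $\theta(n)$, and set $\theta(n+1)=\theta(n)-a\hat g(n)$.
2. Output $\theta(R)$, with $R$ uniform on $\{1,\dots,m\}$.

### B. Bias in the estimators

We make the following assumptions.

**(A1)** $F\in C^{k+1}(\mathbb R^d)$ and $\|\nabla^{k+1}F\|\le1$ everywhere.

**(A2)** $\|\nabla F\|_1\le1$ everywhere.

**(A3)** Given the past and the current perturbation, each measurement error has mean zero and variance at most $\sigma^2$.

General bounds $M$ and $B$ in (A1) and (A2) reduce to these on replacing $F$ by $F(r\,\cdot)/(Br)$, where $r=(B/M)^{1/k}$. Let $\bar g(\theta)$ denote the mean of (3).

**Lemma 1 (Bias lemma).** *Assume (A1)–(A3), and let $0<\delta\le1$.*

*(a) For every estimator (3), $\bar g(\theta)=\nabla F(\theta)+e+e'$ with $\|e\|\le C\delta^\alpha$ and $\|e'\|_\infty\le C\delta^{2\alpha}$.*

*(b) For an estimator of order $k$, $\|\bar g(\theta)-\nabla F(\theta)\|_\infty\le C\min\{d^{k/2}\delta^k,\delta^\alpha\}$.*

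*(c) For each $d$ and $\delta$, there is an $F$ satisfying (A1)–(A2) on which every estimator (3) has $|\bar g_1(0)-\partial_1F(0)|\ge c\min\{d^{k/2}\delta^k,\delta^\alpha\}$.*

*Proof.* See Section V-A. ∎

**Remark 1.** The best constant in the bias bound of [1, Lemma 1] is thus of order $d^{k/2}$. Once $d\ge\delta^{-2\alpha}$, all the estimators have worst-case bias of the same order $\delta^\alpha$. Additional smoothness still lowers the bias in this regime, but additional measurements do not.

## III. Main Results

Throughout, $\epsilon$ is smaller than a constant $c$, and $D,\sigma\in[\epsilon,1/\epsilon]$. This covers any fixed $D,\sigma>0$ as $\epsilon\to0$. Put
$$N_\epsilon=\sigma^2D\,\epsilon^{-7-3/k},\qquad \ell=\lceil200\log(1/\epsilon)\rceil.$$
For a parameter $\lambda\ge\log 2$ and a sufficiently small constant $c$, we use the tuning
$$\delta=c\,\epsilon^{1/\alpha},\qquad a=\frac{c\,\epsilon^2\delta^3}{\lambda\sigma^2},\qquad m=\Big\lceil\frac{4D}{a\epsilon^2}\Big\rceil\le C\lambda N_\epsilon. \tag{4}$$

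**Theorem 2 (Arbitrary initial point).** *Assume (A1)–(A3) and $F(\theta(1))-\inf F\le D$. For any estimator (3), $a>0$, $\delta\in(0,1]$ and $m\ge1$,*
$$\mathbb E\|\nabla F(\theta(R))\|^2\le\frac{2D}{am}+C\delta^{2\alpha}+C\,\frac{a(\sigma^2+\delta^2)}{\delta^3}\log(2d). \tag{5}$$
*In particular, (4) with $\lambda=\log(2d)$ achieves (1) with at most $CN_\epsilon\log(2d)$ measurements.*

*Proof.* See Section V-B. ∎

The remaining dependence on $d$ disappears under the following assumption.

**(A4)** $\sup F-\inf F\le D$, and the measurement errors are independent $\mathcal N(0,\sigma^2)$ variables.

**Theorem 3 (Dimension-free rate).** *Assume (A1), (A2) and (A4), and draw $\theta(1)$ uniformly from $[0,d]^d$. For any estimator (3) and every $d$, the tuning (4) with $\lambda=\ell$ achieves (1) with at most $CN_\epsilon\log(1/\epsilon)$ measurements.*

*Proof.* See Section V-C. ∎

In the next result, an algorithm may be randomized, may measure adaptively anywhere in $\mathbb R^d$, and may output any point.

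**Theorem 4 (Lower bound).** *Let $d\ge\epsilon^{-2}$. For every algorithm that takes at most $N_\epsilon/\log^C(1/\epsilon)$ measurements, there is an instance satisfying (A1), (A2) and (A4) on which its output has $\|\nabla F(\hat\theta)\|\ge2\epsilon$ with probability at least $1/2$. In particular, (1) fails.*

*Proof.* See Section V-F. ∎

For GSPSA, the logarithm in Theorem 2 cannot simply be deleted.

**Proposition 5.** *For every $d\ge3$, there is an $F$ satisfying (A1)–(A2) and $F(0)-\inf F\le1$ with the following property. If $\theta(1)=0$ and $m\le\log_2(d-1)$, then Algorithm 1 has $\mathbb E\|\nabla F(\theta(R))\|^2\ge c$, whatever the estimator, tuning and noise level.*

*Proof.* See Section V-G. ∎

**Remark 2.** Undoing the normalization, Theorems 3 and 4 give the minimax number of measurements as
$$\widetilde\Theta\Big(\frac{\sigma^2DB^4M^{3/k}}{\epsilon^{7+3/k}}\Big)\qquad\text{for all }d\ge B^2/\epsilon^2,$$
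where only constants depending on $k$ and powers of $\log(B/\epsilon)$ are hidden.

**Remark 3.** Take $D=\sigma=1$ and $\epsilon=d^{-1/2}$ in Theorem 4. It follows that any bound of the form (2), for any method with boundedly many measurements per iteration, has $K(d)\ge d^{(3k-1)/(4k+4)}$ up to logarithms.

**Remark 4.** The norm in the derivative bound is left unspecified in [1]. Suppose that we only assume $|\partial_i^{k+1}F|\le1$ for each $i$. The proof of (8) below then bounds the $\ell_\infty$ norm of the gradient difference, and $\|v\|^2\le\|v\|_1\|v\|_\infty$ gives (8) with exponent $\alpha/2$. Hence (5) holds with $\delta^\alpha$ in place of $\delta^{2\alpha}$, and the dependence on $d$ is still logarithmic. We do not claim optimality for this larger class.

## IV. Construction of a Hard Objective

The objective chains together $T$ independent subproblems in $s$ variables. These sit at the leaves of a binary tree, and each one stays invisible until its predecessor is solved.

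Fix integers $s$ and $T=2^J$ with
$$\ell^3\le s\le\epsilon^{-2}/2,\qquad 2\le T\le\epsilon^{-3}.$$
Then $J\le\ell$. Set $\Gamma=\ell^5$. Since $\epsilon$ is small, $\ell$ exceeds any given constant.

### A. The leaves

Let $g_1,\dots,g_T$ be independent, smooth, $2\pi$-periodic, centered Gaussian fields on $\mathbb R^s$ with
$$\mathbb E\,g_t(x)g_t(x')=\frac1s\exp\Big(\sum_{i=1}^s\big(\cos(x_i-x_i')-1\big)\Big).$$
This covariance equals $s^{-1}\mathbb E\cos\langle\omega,x-x'\rangle$, where the $\omega_i$ are independent and each is a difference of two independent Poisson$(1/2)$ variables. The fields therefore exist as random Fourier series, and $\nabla g_t(x)\sim\mathcal N(0,I/s)$. A typical gradient has norm about one, while a value has variance only $1/s$.

Let $\chi_t(x)=\chi(\|\nabla g_t(x)\|^2)$, where $\chi$ is a fixed smooth $[0,1]$-valued function equal to $1$ on $[0,1/64]$ and to $0$ on $[1/16,\infty)$.

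### B. The tree

Take the complete binary tree with leaves $1,\dots,T$. For $1\le t<T$, *node $t$* is the internal node whose left subtree ends with leaf $t$. Its right subtree begins with leaf $t+1$.

All nodes of height $j$ share a block of variables $w_j\in\mathbb R^\ell$, and we write $w=(w_1,\dots,w_J)$. Node $t$, of height $j$, receives an independent vector $u_t$ that is uniform on $\{\pm\ell^{-1/2}\}^\ell$. We set
$$y_t=\langle u_t,w_j\rangle-\tfrac12\sqrt{1+\|w_j\|^2}.$$

We use the following smooth nondecreasing functions on $\mathbb R$.

- $\phi$ is a fixed function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $\Lambda_j$ vanishes on $(-\infty,0]$, has slope $\ell$ on $[1,2^{j+1}]$, and is constant beyond $2^{j+1}+1$.
- $\iota$ vanishes on $(-\infty,-\ell-1]$, has slope $\ell$ on $[-\ell,1]$, and is constant beyond $2$.

We choose $\Lambda_j$ and $\iota$ with slopes at most $\ell$ and with derivatives of orders $2,\dots,k+1$ bounded by $C\ell$. Then $0\le\Lambda_j+\iota\le2^{j+1}\ell^2$. Define $A_0=2\Gamma\ell$ and $A_j=2A_{j-1}+2^{j+1}\ell^2$, so that $A_j\le3\cdot2^j\ell^6$.

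Leaf $t$ carries the function $\Gamma g_t(x)$. If node $t$ has height $j$ and its left and right children carry $H^-$ and $H^+$, then it carries
$$H=(1-\phi_t)H^-+\phi_t\,(H^+-A_{j-1})-\Lambda_j(y_t)-\chi_t(x)\,\iota(y_t), \tag{6}$$
where $\phi_t=\phi(2^{-j}y_t)$. Solving leaf $t$ switches on the last term. This pushes $w_j$ along $u_t$ until the right subtree has replaced the left one. Let $H_*(x,w)$ be the function at the root.

### C. The bounded objective

Put $R_0=\ell^9T$ and $P=5R_0$. Let $\beta$ be a smooth even function with
$$\beta'(t+P)=-\beta'(t),\qquad 0\le\beta'\le1\text{ on }[0,P],\qquad \beta'=1\text{ on }[1,P-1],$$
whose derivatives of orders $1,\dots,k+1$ are bounded by $C$. For a vector $z$ of any length, write $b(z)=\sum_i\beta(z_i)$.

For $z\in\mathbb R^{2\ell J}$, let $z^0$ be a nearest point of $P\mathbb Z^{2\ell J}$ and let $\varsigma_i=(-1)^{z_i^0/P}$. For each $z^0$, fix a set $I$ of $\ell J$ coordinates on which $\varsigma_i$ takes a common value $\varsigma$. With $w=(z-z^0)_I$, define
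$$G(x,z)=b(z)+\varsigma\,\big(1-\phi(\|z-z^0\|/R_0)\big)\,H_*(x,w). \tag{7}$$
The second term vanishes for $\|z-z^0\|\ge2R_0$, so $G$ is smooth. In this way a copy of the tree is placed at every minimum, maximum and saddle of $b$.

**Lemma 6.** *There is a number $K\in[1,\ell^C]$, depending only on $k$ and $\ell$, such that the following hold with probability at least $1-Te^{-s}$.*

*(a) $\sup G-\inf G\le KT$, $\ \|\nabla G\|_1\le K\sqrt s$ and $\|\nabla^{k+1}G\|\le K$.*

*(b) Whenever $\|\nabla G(x,z)\|<1/(4\ell)$, we have $\|\nabla g_T(x)\|\le1/8$.*

*Proof.* See Section V-D. ∎

**Lemma 7.** *Let $\nu>0$ and $m_0=\lfloor s^2\nu^2/\Gamma^2\rfloor$. Suppose that an algorithm takes $N<Tm_0$ measurements of $G$ with independent $\mathcal N(0,\nu^2)$ errors. Then its output $(x,z)$ satisfies $\|\nabla g_T(x)\|<1/4$ with probability at most $T(N+1)(e^{-\ell/8}+e^{-s/3})$.*

*Proof.* See Section V-E. ∎

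## V. Proofs

### A. Proof of Lemma 1

We use Kolmogorov's inequality [21]. For $\varphi\in C^r(\mathbb R)$ and $0<j<r$, it states that
$$\|\varphi^{(j)}\|_\infty\le\tfrac\pi2\,\|\varphi\|_\infty^{1-j/r}\,\|\varphi^{(r)}\|_\infty^{j/r}.$$

For a unit vector $v$, let $\varphi(t)=F(x+z+tv)-F(x+tv)$. Then $|\varphi|\le\|z\|_\infty$ by (A2), and $|\varphi^{(k+1)}|\le2$ by (A1). Hence
$$\|\nabla F(x+z)-\nabla F(x)\|\le C\|z\|_\infty^\alpha\qquad\text{for all }x,z. \tag{8}$$
Taking $\varphi(t)=\partial_iF(x+te_i)$ instead gives
$$|\partial_i^2F|\le C,\qquad\text{and}\qquad|\partial_i^3F|\le C\ \text{ if }k\ge2. \tag{9}$$

Let $\Delta^i$ be $\Delta$ with its $i$th entry replaced by an independent uniform variable on $[-1,1]$. The fundamental theorem of calculus in coordinate $i$ gives $\mathbb E[\Delta_iF(\theta+r\Delta)]=r\,\mathbb E\,\partial_iF(\theta+r\Delta^i)$. Therefore
$$\bar g_i(\theta)=\sum_l\gamma_lt_l\,\mathbb E\,\partial_iF(\theta+t_l\delta\Delta^i). \tag{10}$$

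(a) Replacing $\Delta^i$ by $\Delta$ in (10) replaces an average over an interval by the average at its endpoints. By (9), the error $e_i'$ is at most $C\delta$ if $k=1$, and at most $C\delta^2$ if $k\ge2$. Both are at most $C\delta^{2\alpha}$. The resulting vector is $\sum_l\gamma_lt_l\,\mathbb E\nabla F(\theta+t_l\delta\Delta)$, which is within $C\delta^\alpha$ of $\nabla F(\theta)$ by (8).

(b) Expand $t\mapsto\partial_iF(\theta+t\delta\Delta^i)$ to degree $k-1$ in (10). The nonconstant terms cancel, and the remainder is at most $C(\sqrt d\,\delta)^k$. Part (a) gives the other bound.

(c) Let $h=\min\{\sqrt d\,\delta,\delta^{1/(k+1)}\}$. Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, and set
$$F(\theta)=c\,h^{k+1}\sin(\theta_1/h)\,\psi\big(\|\theta\|^2/(d\delta^2)\big).$$
The $r$th derivative of the last factor has norm at most $C(\sqrt d\,\delta)^{-r}\le Ch^{-r}$. Thus $\|\nabla^{k+1}F\|\le Cc$ and $\|\nabla F\|_1\le ch^k+Cch^{k+1}/\delta\le Cc$, so (A1) and (A2) hold for small $c$. Since $F(t\delta\Delta)=0$ for every integer $t$, we have $\bar g(0)=0$. On the other hand, $\partial_1F(0)=ch^k$. ∎

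We record a consequence of (a). If $\|v\|_1\le1$, then $|\langle v,e'\rangle|\le C\delta^{2\alpha}$, and Young's inequality gives
$$\langle v,\bar g(\theta)\rangle\ge\tfrac12\|\nabla F(\theta)\|^2-2\|v-\nabla F(\theta)\|^2-C\delta^{2\alpha}. \tag{11}$$
We also write $S(\theta,\Delta)=\sum_l\gamma_lF(\theta+t_l\delta\Delta)$ for the noiseless value of $Y$. By (A2) and $\sum_l\gamma_l=0$,
$$|S|\le C\delta,\qquad\|\nabla_\theta S\|_1\le C. \tag{12}$$

### B. Proof of Theorem 2

Let $p=2+\log d$ and $Q(z)=\|z\|_p^2/(2\delta)$. For $p\ge2$, one has [22]
$$Q(z+v)\le Q(z)+\langle\nabla Q(z),v\rangle+\frac{p-1}{2\delta}\|v\|_p^2.$$
Define $\Phi(\theta)=\min_y\{F(y)+Q(\theta-y)\}$, so that $\inf F\le\Phi\le F$.

Fix $\theta$ and a minimizer $y$. Then $Q(\theta-y)\le F(\theta)-F(y)\le\|\theta-y\|_p$, which gives $\|\theta-y\|_\infty\le2\delta$. Optimality gives $\nabla Q(\theta-y)=\nabla F(y)$. Keeping the same $y$ at the next iterate $\theta^+$, and using $\|\Delta\|_p^2\le e^2$, we obtain
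$$\mathbb E\,\Phi(\theta^+)\le\Phi(\theta)-a\langle\nabla F(y),\bar g(\theta)\rangle+\frac{Cpa^2}{\delta^3}\,\mathbb EY^2.$$

By (8), and (11) with $v=\nabla F(y)$, the inner product is at least $\frac12\|\nabla F(\theta)\|^2-C\delta^{2\alpha}$. By (A3) and (12), $\mathbb EY^2\le C(\sigma^2+\delta^2)$. Summing over the iterations proves (5).

Under (4) we have $\delta\le\sigma$. The first term of (5) is at most $\epsilon^2/2$, and so is the sum of the other two when $c$ is small. ∎

### C. Proof of Theorem 3

We change the Lyapunov function. Let $Z$ have independent coordinates with density $\frac12e^{-|t|}$, and put
$$\rho=\delta/\lambda,\qquad\Phi(\theta)=\mathbb EF(\theta+\rho Z).$$
Then $\Phi$ satisfies (A1) and (A2), hence (8), and has range at most $D$. We first prove a descent inequality for $\Phi$. We then show that $\nabla\Phi$ is close to $\nabla F$ along the trajectory.

**Lemma 8.** *Let $\delta\le\sigma$ and $r_0=a\sigma/\delta$. One step from any $\theta$ satisfies*
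$$\mathbb E\,\Phi(\theta^+)\le\Phi(\theta)-a\langle\nabla\Phi(\theta),\bar g(\theta)\rangle+Cr_0^2/\rho+Car_0^\alpha.$$

*Proof.* A shift by $te_i$ changes the density of $\rho Z$ by a factor between $e^{-|t|/\rho}$ and $e^{|t|/\rho}$. So, for $0\le t_0\le2\rho$ and all $x$,
$$\sum_i\sup_{|t|\le t_0}|\partial_i\Phi(x+te_i)-\partial_i\Phi(x)|\le(e^{t_0/\rho}-1)\,\mathbb E\|\nabla F(x+\rho Z)\|_1\le\frac{Ct_0}{\rho}. \tag{13}$$

For a fixed real $r$, let $\Psi_r(\Delta)=\Phi(\theta+r\Delta)-\Phi(\theta)-r\langle\nabla\Phi(\theta),\Delta\rangle$. We claim that
$$|\mathbb E\Psi_r|\le Cr^2/\rho,\qquad(\mathbb E\Psi_r^2)^{1/2}\le C\big(r^2/\rho+|r|^{1+\alpha}\big). \tag{14}$$
For $|r|>\rho$, both bounds follow from $|\Psi_r|\le2|r|$. Let $|r|\le\rho$. The point $\theta+r\Delta-r\Delta_ie_i$ is independent of $\Delta_i$, so
$$\frac d{dr}\mathbb E\Psi_r=\sum_i\mathbb E\,\Delta_i\big[\partial_i\Phi(\theta+r\Delta)-\partial_i\Phi(\theta+r\Delta-r\Delta_ie_i)\big].$$
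By (13), this is at most $C|r|/\rho$ in absolute value. Integration gives the first bound.

Next, consider the discrete derivative
$$\mathsf d_i\Psi_r=\tfrac12\big(\Psi_r|_{\Delta_i=1}-\Psi_r|_{\Delta_i=-1}\big)=\frac r2\int_{-1}^1\big[\partial_i\Phi(\theta+r\Delta+r(u-\Delta_i)e_i)-\partial_i\Phi(\theta)\big]du.$$
Add and subtract $\partial_i\Phi(\theta+r\Delta)$ in the integrand. By (13) and (8), the vector $(\mathsf d_i\Psi_r)_i$ has Euclidean norm at most $C(r^2/\rho+|r|^{1+\alpha})$. The Poincaré inequality on the cube, $\operatorname{Var}\Psi_r\le\sum_i\mathbb E(\mathsf d_i\Psi_r)^2$, now gives the second bound in (14).

In the algorithm, $r=-aY/\delta$ and $\mathbb E[r\Delta]=-a\bar g(\theta)$. It remains to bound $\mathbb E\Psi_r$ when $r$ depends on $\Delta$ in this way. Given $\Delta$, we have $Y\sim\mathcal N(S,\sigma_0^2)$ with $\sigma_0^2=\sigma^2\sum_l\gamma_l^2$.

Let $\mathbb E_0$ refer to the law under which $Y\sim\mathcal N(0,\sigma_0^2)$ is independent of $\Delta$. Let $\mathcal L$ be the density of the true law with respect to it. By (12),
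$$\mathbb E_0(\mathcal L-1)^2=\mathbb Ee^{S^2/\sigma_0^2}-1\le C\delta^2/\sigma^2.$$
Under $\mathbb E_0$, (14) applies conditionally on $r$. By Cauchy–Schwarz,
$$|\mathbb E\Psi_r|\le|\mathbb E_0\Psi_r|+\frac{C\delta}\sigma(\mathbb E_0\Psi_r^2)^{1/2}\le\frac{Cr_0^2}\rho+\frac{C\delta}\sigma r_0^{1+\alpha}.$$
Since $\delta r_0/\sigma=a$, the lemma follows. ∎

For a random vector $\theta$, define
$$\mathcal V_i(\theta)=\sup_{t\ne0}\frac{d_{\rm TV}(\theta+te_i,\theta)}{|t|},\qquad\mathcal V(\theta)=\sum_i\mathcal V_i(\theta).$$
Shifting $\theta$ by $te_i$ changes the mean of any $[0,1]$-valued function by at most $|t|\mathcal V_i(\theta)$.

**Lemma 9.** *For $n\le m$, we have $\mathcal V(\theta(n))\le1+Cm/\sigma$.*

*Proof.* Initially $\mathcal V_i=1/d$ for each $i$. Let $\theta^+$ and $\tilde\theta$ result from one step started at $\theta$ and at $\theta+te_i$, respectively. A Markov kernel contracts total variation, so $d_{\rm TV}(\tilde\theta,\theta^+)\le|t|\mathcal V_i(\theta)$.

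Both $\tilde\theta$ and $\theta^++te_i$ have the form $\theta+te_i-aY\Delta/\delta$. They differ only in the conditional mean of the Gaussian variable $Y$. Hence
$$d_{\rm TV}(\theta^++te_i,\theta^+)\le|t|\mathcal V_i(\theta)+\sigma_0^{-1}\,\mathbb E|S(\theta+te_i,\Delta)-S(\theta,\Delta)|.$$
The left side is subadditive in $t$, so $\mathcal V_i(\theta^+)$ is the upper limit of its ratio to $|t|$ as $t\to0$. Thus $\mathcal V_i(\theta^+)\le\mathcal V_i(\theta)+\mathbb E|\partial_iS|/\sigma_0$. Sum over $i$ and use (12). ∎

**Lemma 10.** *Let $\mathcal V(\theta)\le V$ with $V\ge1$. Let $W$ be independent of $\theta$ and have independent coordinates with $\mathbb E|W_i|\le q$ and $\mathbb EW_i^2\le q$. Then*
$$\mathbb E\|\nabla F(\theta+W)-\nabla F(\theta)\|^2\le C(V^2q)^{1/4}.$$

*Proof.* Write $U(x)=F(x+W)-F(x)$. We first bound $U(\theta)$, and then its gradient.

Let $W^i$ be $W$ with $W_i$ replaced by an independent copy $W_i'$. For $u\in[0,1]$, conditioning on $(W,W_i')$ and shifting $\theta$ in coordinate $i$ gives
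$$\mathbb E\big[|W_i||\partial_iF(\theta+uW)|\big]\le\mathbb E\big[|W_i||\partial_iF(\theta+uW^i)|\big]+\mathcal V_i\,\mathbb E\big[|W_i||W_i-W_i'|\big].$$
Since $W_i$ is independent of $(\theta,W^i)$, the right side is at most $q\,\mathbb E|\partial_iF(\theta+uW)|+2q\mathcal V_i$. Summing over $i$ and integrating over $u$ yields
$$\mathbb E|U(\theta)|\le3qV. \tag{15}$$

Now condition on $W$. We have $\|\nabla U\|_1\le2$, and by (9), $|\partial_i^2U|\le C_0$ for a constant $C_0\ge1$. For $\kappa>0$, put $h=\kappa/(2C_0V)$ and
$$\mathcal B_i=\{x:\ |U(x)|\ge h\kappa/4,\ |\partial_iU(x)|\ge\kappa/2\}.$$
A point lies in at most $4/\kappa$ of these sets. If $|\partial_iU(\theta)|\ge\kappa$, then $|\partial_iU|\ge\kappa/2$ on the segment from $\theta$ to $\theta+he_i$, so one of its endpoints lies in $\mathcal B_i$. By Markov's inequality,
$$\mathbb P(\|\nabla U(\theta)\|_\infty\ge\kappa)\le\sum_i\big(2\,\mathbb P(\theta\in\mathcal B_i)+h\mathcal V_i\big)\le\frac{32}{h\kappa^2}\,\mathbb E|U(\theta)|+\kappa.$$

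Average over $W$, and use (15) together with $\|\nabla U\|^2\le2\|\nabla U\|_\infty\le4$. This gives $\mathbb E\|\nabla U(\theta)\|^2\le C(\kappa+V^2q\kappa^{-3})$. Take $\kappa=(V^2q)^{1/4}$. ∎

*Proof of Theorem 3.* Let $W_i=\rho\operatorname{sign}(Z_i)(|Z_i|-\lambda)_+$. Then $\|\rho Z-W\|_\infty\le\delta$, and Lemma 10 applies with $q=2e^{-\lambda}$. By Jensen's inequality, (8) and Lemma 9,
$$\mathbb E\|\nabla\Phi(\theta(n))-\nabla F(\theta(n))\|^2\le C\delta^{2\alpha}+C(1+m/\sigma)^{1/2}e^{-\lambda/4}.$$
Combine this with Lemma 8 and with (11) for $v=\nabla\Phi(\theta(n))$. Summing over $n$, we get
$$\mathbb E\|\nabla F(\theta(R))\|^2\le\frac{2D}{am}+C\Big[\delta^{2\alpha}+\frac{\lambda a\sigma^2}{\delta^3}+r_0^\alpha+(1+m/\sigma)^{1/2}e^{-\lambda/4}\Big].$$

Under (4), the first term is at most $\epsilon^2/2$. Also $r_0\le c\epsilon^2\delta$, and $2\alpha\ge1$ gives $r_0^\alpha\le c^\alpha\epsilon^2$. So the first three bracketed terms contribute at most $\epsilon^2/4$ for small $c$. Finally, $m/\sigma\le C\ell\epsilon^{-12}$ and $e^{-\ell/4}\le\epsilon^{50}$. The last term therefore contributes at most $\epsilon^2/4$ for small $\epsilon$. ∎

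### D. Proof of Lemma 6

*Step 1: the fields.* We use the Dudley and Borell–TIS inequalities [23]. Let $X$ be a continuous centered Gaussian process on a compact set, with variances at most $v_0$ and covering numbers $\mathsf N(\cdot)$ in its $L^2$ metric. Then
$$\mathbb E\sup X\le C\int_0^{2\sqrt{v_0}}\sqrt{\log\mathsf N(u)}\,du,\qquad\mathbb P(\sup X\ge\mathbb E\sup X+u)\le e^{-u^2/(2v_0)}.$$

For a unit vector $v$, we have $\mathbb Ee^{\langle\omega,v\rangle}=\exp\sum_i(\cosh v_i-1)\le e$. So each moment of $\langle\omega,v\rangle$ is bounded independently of $s$.

Fix $0\le r\le k+2$, and let $X(x,v)=\sqrt s\,\partial_v^rg_t(x)$ for $x\in[0,2\pi]^s$ and unit $v$. Its variance is $\mathbb E\langle\omega,v\rangle^{2r}\le C$. Its increments have variance
$$\mathbb E\big|\langle\omega,v\rangle^re^{\mathrm i\langle\omega,x\rangle}-\langle\omega,v'\rangle^re^{\mathrm i\langle\omega,x'\rangle}\big|^2\le C(\|x-x'\|^2+\|v-v'\|^2).$$
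Hence $\mathsf N(u)\le(C\sqrt s/u)^{2s}$ and $\mathbb E\sup X\le C\sqrt{s\log s}\le C\sqrt{s\ell}$. By the tail bound and polarization, with probability at least $1-Te^{-s}$,
$$\|\nabla^rg_t(x)\|\le\ell\qquad\text{for all }t,\ x\text{ and }0\le r\le k+2.$$

We work on this event. The derivatives of $\chi_t$ up to order $k+1$ are then at most $\ell^C$, and $\|\nabla\chi_t\|\le C\ell$. In particular,
$$\|\nabla_x(\chi_t\,\iota(y_t))\|\le C\ell^3\le\Gamma/(16\ell). \tag{16}$$

*Step 2: bounds along the tree.* By induction in (6), a function at height $j$ takes values in $[\Gamma\ell-A_j,\Gamma\ell]$. Thus $|H_*|\le3T\ell^6$, and at a node of height $j$,
$$0\le H^--H^++A_{j-1}\le2A_{j-1}. \tag{17}$$

The derivatives of $y_t$ of orders $1,\dots,k+1$ are at most $C$, so those of $\phi_t$ are at most $C2^{-j}$. Let $M_j$ be the largest norm of a derivative of these orders among the functions at height $j$. Apply Leibniz's rule to the first two terms of (6). The terms in which $\phi_t$ is not differentiated form a convex combination of derivatives of $H^\pm$. Using (17) for the others, we get
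$$M_j\le(1+C2^{-j})M_{j-1}+C2^{-j}A_{j-1}+\ell^C.$$
Since $M_0\le\ell^6$, $J\le\ell$ and $\prod_j(1+C2^{-j})$ converges, it follows that $M_J\le\ell^C$.

At node $t$ of height $j$, we have $\nabla_{w_j}H=-\zeta\nabla y_t$, where
$$\zeta=2^{-j}\phi'(2^{-j}y_t)(H^--H^++A_{j-1})+\Lambda_j'(y_t)+\chi_t\,\iota'(y_t).$$
All three terms are nonnegative. Moreover $\zeta\le C\ell^6$, and $\zeta=0$ unless $-\ell-1\le y_t\le2^{j+1}+1$. Direct differentiation gives
$$\langle u_t,\nabla y_t\rangle\ge\tfrac12,\qquad y_t\le\langle w_j,\nabla y_t\rangle\le y_t+\tfrac12. \tag{18}$$
Therefore $|\langle w_j,\nabla_{w_j}H\rangle|\le C2^j\ell^7$. For $i<j$, the gradient $\nabla_{w_i}H$ is a convex combination of $\nabla_{w_i}H^\pm$. Summing over heights,
$$|\langle w,\nabla_wH_*\rangle|\le CT\ell^7. \tag{19}$$

These bounds and (7) show that $G$ has range at most $\ell^CT$, and that its derivatives of orders $1,\dots,k+1$ are at most $\ell^C$. Here we use that the derivatives of the cutoff in (7) are at most $C/R_0$, while $|H_*|\le R_0$. As $G$ has $s+2\ell J\le2s$ variables, part (a) follows.

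*Step 3: stationary points along the tree.* Let $\|w\|_\infty\le P-1$, and let $H$ be carried by a subtree of height $j$ with last leaf $t^*$. We claim that the conditions
$$\|\nabla b(w_i)+\nabla_{w_i}H\|<\ell^{-1/2}\ \ (1\le i\le j),\qquad\|\nabla_xH\|\le\frac\Gamma8-\frac{j\Gamma}{16\ell} \tag{20}$$
imply $\|\nabla g_{t^*}(x)\|\le1/8$.

This is clear for $j=0$. Let $j\ge1$, let node $t$ be the root of the subtree, and put $v=\nabla b(w_j)-\zeta\nabla y_t$. By (20), $\|v\|<\ell^{-1/2}$. This has two consequences.

- We have $\zeta<\ell$. Otherwise (18) would give $\langle u_t,v\rangle\le\sqrt\ell-\ell/2\le-1$.
- We have $y_t\ge-\ell$. Otherwise $\|w_j\|\ge\sqrt\ell$, so that $\|w_j\|_\infty\ge1$. Then (18) and $\zeta\ge0$ would give $\langle w_j,v\rangle\ge\langle w_j,\nabla b(w_j)\rangle\ge\|w_j\|_\infty\ge\ell^{-1/2}\|w_j\|$.

Since $\zeta<\ell$, the value $y_t$ is not in $[1,2^{j+1}]$. Suppose that $y_t\in[-\ell,1)$. Then $\phi_t=0$, and by (16), $H^-$ satisfies (20) at height $j-1$. The induction hypothesis gives $\chi_t(x)=1$. Hence $\zeta\ge\iota'(y_t)=\ell$, a contradiction.

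So $y_t>2^{j+1}$ and $\phi_t=1$. By (16), $H^+$ satisfies (20) at height $j-1$. Its last leaf is $t^*$, which proves the claim.

*Step 4: stationary points of $G$.* Note that $\beta'(z_i)=\varsigma_i\beta'(z_i-z_i^0)$. Suppose first that $\|z-z^0\|\ge R_0$, and let $v_i=\varsigma_i(z_i-z_i^0)$. Then
$$\langle v,\nabla b(z)\rangle\ge\|v\|_\infty\ge\|v\|/(2\ell).$$
We have $v_I=\varsigma w$, and $\|v\|\le2R_0$ on the support of the cutoff. By (19) and the bound on $|H_*|$, the derivative along $v$ of the second term in (7) is at most $CT\ell^7\le\|v\|/(4\ell)$ in absolute value. Thus $\|\nabla G\|\ge1/(4\ell)$.

Suppose now that $\|z-z^0\|<R_0$. The gradient of $G$ in $(x,w)$ is then $\varsigma\nabla(b(w)+H_*)$. So $\|\nabla G\|<1/(4\ell)$ implies (20) at the root, and (b) follows from Step 3. ∎

### E. Proof of Lemma 7

Here we use the unconditioned law of the $g_t$ and $u_t$. Fix the algorithm's random seed, and count its output as query $N+1$.

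A query $(x,z)$ determines $w$ as in (7). We say that it *solves leaf $t$* if $\|\nabla g_t(x)\|<1/4$, and that it *opens node $t$* if $y_t>0$. Let $\tau_t$ and $\kappa_t$ be the indices of the first such queries, or $\infty$ if there is none. Put $\kappa_0=1$.

*A node is unlikely to be opened early.* We claim that, for $1\le t<T$,
$$\mathbb P(\kappa_t<\infty,\ \kappa_t\le\tau_t)\le(N+1)e^{-\ell/8}. \tag{21}$$
Modify the objective by letting node $t$ carry $H^-$ in place of (6). The result does not involve $u_t$. It agrees with $G$ at every point that neither opens node $t$ nor solves leaf $t$. With the same measurement errors, the two runs therefore make the same queries up to and including index $\min\{\kappa_t,\tau_t\}$.

The queries of the modified run are independent of $u_t$. Opening node $t$ requires $\langle u_t,w_j\rangle>\|w_j\|/2$. By Hoeffding's inequality, this has probability at most $e^{-\ell/8}$ for each query. This proves (21).

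*A leaf is unlikely to be solved quickly.* We claim that, for $1\le t\le T$,
$$\mathbb P(\tau_t<\infty,\ \tau_t<\kappa_{t-1}+m_0)\le(N+1)e^{-s/3}. \tag{22}$$
This time modify the objective by replacing $\chi_t$ with zero, which changes nothing if $t=T$. The two runs make the same queries up to and including index $\tau_t$. The modified objective has the form
$$G_0(x,z)+\varpi(z)\,g_t(x),$$
where $G_0$ and $\varpi$ do not involve $g_t$, and $|\varpi|\le\Gamma$. For $t\ge2$, the coefficient $\varpi$ contains the factor $\phi_{t-1}$, so it vanishes unless the query opens node $t-1$.

On the event in (22), some query $i$ of the modified run thus solves leaf $t$ after at most $m_0$ earlier queries with $\varpi\ne0$. Fix $i$. Condition on all the vectors $u$, all the other fields, and the first $i-1$ observations of the modified run. This determines the first $i$ queries. Assume that at most $m_0$ of the first $i-1$ have $\varpi\ne0$.

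The likelihood of $g_t$ is the same as if these points had been chosen in advance. So, at the $i$th query, $\nabla g_t(x)$ is conditionally Gaussian, with the covariance $\Sigma$ of that fixed design. For a fixed design, the mutual information between $\nabla g_t(x)$ and the observations is $-\frac12\log\det(s\Sigma)$. It is at most the information that the observations carry about the whole field (cf. [20]). Each nonzero signal has variance at most $\Gamma^2/s$, so
$$-\tfrac12\log\det(s\Sigma)\le\frac{m_0}2\log\Big(1+\frac{\Gamma^2}{s\nu^2}\Big)\le\frac s2.$$

The conditional density of $\nabla g_t(x)$ is therefore at most $(es/2\pi)^{s/2}$. A ball of radius $1/4$ in $\mathbb R^s$ has volume at most $(2\pi e/(16s))^{s/2}$. So query $i$ solves leaf $t$ with conditional probability at most $(e^2/16)^{s/2}\le e^{-s/3}$. Summing over $i$ proves (22).

*Conclusion.* Outside the events in (21) and (22), $\tau_t<\infty$ implies $\tau_t\ge\kappa_{t-1}+m_0$, and also $\kappa_{t-1}>\tau_{t-1}$ if $t\ge2$. Hence $\tau_T<\infty$ would imply $\tau_T\ge Tm_0+1>N+1$, which is impossible. A union bound over $t$ completes the proof. ∎

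### F. Proof of Theorem 4

With $K$ from Lemma 6, put
$$h=(8\ell K\epsilon)^{1/k},\qquad\mu=8\ell\epsilon h,\qquad s=\lfloor(8\ell K\epsilon)^{-2}\rfloor,$$
and let $T$ be the largest power of two not exceeding $D/(K\mu)$. We have $\epsilon^{1+1/k}\le\mu\le\ell^C\epsilon^{1+1/k}$. For small $\epsilon$, the requirements of Section IV on $s$ and $T$ therefore hold.

Define $F(\theta)=\mu G(\theta/h)$, using the first $s+2\ell J\le d$ coordinates of $\theta$. On the event of Lemma 6,
$$\|\nabla^{k+1}F\|\le\frac{K\mu}{h^{k+1}}=1,\qquad\|\nabla F\|_1\le8\ell\epsilon K\sqrt s\le1,\qquad\sup F-\inf F\le D.$$
On the same event, $\|\nabla F\|<2\epsilon$ implies $\|\nabla G\|<1/(4\ell)$, and hence $\|\nabla g_T\|\le1/8$, at the corresponding point.

A measurement of $F$ is a measurement of $G$ with noise level $\nu=\sigma/\mu\ge1$. For this $\nu$,
$$\ell^{-C}N_\epsilon\le Tm_0\le N_\epsilon\le\epsilon^{-13}.$$
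Let $N<Tm_0$. By Lemmas 6 and 7, the probability that $F$ violates the assumptions or that $\|\nabla F(\hat\theta)\|<2\epsilon$ is at most
$$Te^{-s}+\epsilon^{-16}(e^{-\ell/8}+e^{-s/3})\le\tfrac12.$$
By averaging, some admissible realization of $F$ has $\|\nabla F(\hat\theta)\|\ge2\epsilon$ with probability at least $1/2$. ∎

### G. Proof of Proposition 5

Let $F_0(\theta)=(\max_{i\ge2}\theta_i-\theta_1+3)_+$, so that $\|\nabla F_0\|_1\le2$ almost everywhere. Let $Z$ have density $\mathsf p(z)=\prod_i\varphi(z_i)$, where $\varphi(t)\propto e^{-1/(1-t^2)}$ on $(-1,1)$. Put $F(\theta)=c\,\mathbb EF_0(\theta+Z)$. Then $F\ge0$ and $F(0)\le5c$, and (A2) holds for small $c$.

To check (A1), fix a unit vector $v$ and expand $(\partial_v^k\mathsf p/\mathsf p)(Z)$. Group the terms by the set $I$ of differentiated coordinates. Each $\varphi^{(j)}(Z_i)/\varphi(Z_i)$ with $j\ge1$ has mean zero and finite variance. So the groups are orthogonal, and group $I$ has second moment at most $C\prod_{i\in I}v_i^2$. The total is at most $C\prod_i(1+v_i^2)\le Ce$. Hence $|\partial_v^{k+1}F|\le2c\int|\partial_v^k\mathsf p|\le Cc$, and (A1) follows for small $c$ by polarization.

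With probability $1-(1-2^{-m})^{d-1}\ge1/2$, some coordinate $i\ge2$ receives the same signs as coordinate $1$ in all $m$ iterations. Then $\theta_i(n)=\theta_1(n)$ for every $n$. At such a point, $F_0(\theta+Z)\ge1$ almost surely, so $\partial_1F=-c$. ∎

## VI. Conclusions

We determined, up to logarithms in the accuracy, the number of noisy measurements needed to find a stationary point of a bounded smooth objective with an $\ell_1$-bounded gradient, in every dimension $d\ge B^2/\epsilon^2$. The answer does not depend on $d$, and two-measurement SPSA attains it for every order of smoothness. The bias reduction offered by the generalized estimators is, in the worst case, confined to dimensions below $\delta^{-2k/(k+1)}$.

Three questions remain open. The first is the exact power of the logarithm between Theorems 3 and 4. The second is whether Theorem 3 holds under the general noise condition (A3). The third is the optimal exponent under the coordinatewise smoothness of Remark 4.
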